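\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\hL}{\hat{\mathbf{L}}}
\newcommand{\hU}{\hat{\mathbf{U}}}
\newcommand{\hS}{\hat{\mathbf{S}}}
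\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{Berry--Esseen bounds and large deviations for eigenvectors of the normalized Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang and Priebe proved that each row of the Laplacian spectral embedding of a random dot product graph is asymptotically normal. We describe the law of a row from its center out to exponentially small probabilities. For latent position graphs with a continuous kernel of any rank and expected degrees of order $N\gtrsim\log n$, we prove a Berry--Esseen bound of the optimal order $N^{-1/2}$, a Cram\'er-type theorem on the optimal range $o(N^{1/6})$, a moderate deviation principle, and large deviation bounds with an explicit non-Gaussian rate function. For the regularized Laplacian and the adjacency matrix these bounds form a full large deviation principle. For the ordinary Laplacian they match up to an explicit level, the cost of one isolated edge, and this level is sharp. We use these results to compare the embeddings by their error exponents in stochastic blockmodels. When the block probability matrix is positive definite, the Laplacian embedding is never better than the adjacency embedding and can be strictly worse.
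\end{abstract}

\section{Introduction}
A spectral embedding assigns to each vertex of a graph its row in a matrix of leading eigenvectors. Clustering, classification and testing are then carried out on these rows. The error probabilities of such procedures are tail probabilities of a row, so one would like to know its distribution well beyond the center.

The basic distributional result for the normalized Laplacian is due to Tang and Priebe \cite{TP}, following the work of \cite{Athreya} on the adjacency matrix. For a random dot product graph with expected degrees of order $N=\omega(\log^4n)$, they showed that each centered and scaled row has a normal limit. The theorem has since been extended to indefinite kernels of finite rank \cite{RD}, and to generalized and regularized Laplacians of low-rank models with polylogarithmic degrees \cite{Fan}. Park and Hao \cite{PH} treat a family of degree normalizations when $N=\omega(\log^2n)$. More is known for the adjacency matrix, whose entries are independent: there are Berry--Esseen bounds \cite{Xie}, Edgeworth expansions \cite{XZ}, and normal limits for kernels of infinite rank \cite{TC}.

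In \cite{TP}, and later in \cite{CTP}, the adjacency and Laplacian embeddings are compared through the Chernoff information between their normal limits. However, a vertex is misclassified only when its row moves by order $\sqrt N$ standard deviations, and a central limit theorem does not determine the probability of such a move. Error exponents are known for particular algorithms based on the adjacency matrix \cite{AFWZ,Zhang}, and \cite{DLS} shows that the Laplacian attains the exact recovery threshold for two symmetric blocks. Large deviation principles are known for global spectral quantities of dense graphs \cite{CHHS,GM}. We are not aware of a large deviation principle for a row of either embedding.

This paper strengthens the central limit theorem of \cite{TP} at every scale of deviation. The normal approximation has additive error $O(N^{-1/2})$. It has vanishing relative error up to $o(N^{1/6})$ standard deviations, and it is correct on the logarithmic scale up to $o(\sqrt N)$ standard deviations. At order $\sqrt N$ a non-Gaussian rate function takes over. For the unregularized Laplacian a second mechanism then appears: a single isolated edge anywhere in the graph erases the last coordinate of the row. All of this holds for kernels of arbitrary rank and for degrees as small as a constant times $\log n$.

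The proofs build on several existing ideas. We use the leave-one-out method of \cite{AFWZ}, which was applied to Laplacians in \cite{DLS,KW}. We treat vertices of low degree as in \cite{HKP}, and our handling of large eigenvector entries is related to the truncation in \cite{Zhang}. That small peripheral subgraphs capture Laplacian eigenvectors, and that regularization prevents this, is explained in \cite{LLV,ZR}. The new ingredient is a nonlinear expansion of a row whose rescaled remainder has bounded exponential moments of every order.

Section~\ref{sec:setting} introduces the model and the embeddings. Section~\ref{sec:main} states the limit results and outlines their proofs. Section~\ref{sec:inference} applies them to stochastic blockmodels, and Section~\ref{sec:conclusion} lists what remains open. Complete proofs are in the appendix.

\section{Background and Setting}\label{sec:setting}
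Rows of matrices are written as column vectors, $\|\cdot\|$ is the Euclidean or spectral norm, and we set $0^{-1/2}=0$.

\begin{definition}[Latent position graph]
Let $F$ be a probability measure with full support on a compact metric space $\mathcal X$, and let $\kappa:\mathcal X^2\to[0,1]$ be continuous and symmetric. For each $n$ let $x_1,\dots,x_n\in\mathcal X$ be deterministic points, which may depend on $n$, whose empirical measure converges weakly to $F$. Given $\rho_n\in(0,1]$, put
\[ N=n\rho_n,\qquad p_{jk}=\rho_n\kappa(x_j,x_k),\qquad \bP=(p_{jk}). \]
The adjacency matrix $\bA$ is symmetric with zero diagonal, and the $A_{jk}$, $j<k$, are independent Bernoulli$(p_{jk})$ variables. The degrees are $d_j=\sum_kA_{jk}$.
\end{definition}

Independent samples from $F$ satisfy the condition on the $x_j$ almost surely. Our results then hold conditionally on the latent positions.

\begin{definition}[Normalizations]
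Let $\bH$ and $\bT$ be diagonal with entries $h_j=ad_j+\tau_n$ and $t_j=a\sum_kp_{jk}+\tau_n$, and put
\[ \hL=\bH^{-1/2}\bA\bH^{-1/2},\qquad \bL=\bT^{-1/2}\bP\bT^{-1/2}. \]
We consider three cases, and write $\tau=\lim\tau_n/N$ in each.
\begin{itemize}
\item[(L)] The normalized Laplacian: $a=1$ and $\tau_n=0$.
\item[(R)] The regularized Laplacian: $a=1$, $\tau_n\to\infty$ and $\tau\in[0,\infty)$.
\item[(A)] The adjacency matrix: $a=0$ and $\tau_n=N$, so that $\hL=\bA/N$.
\end{itemize}
\end{definition}

Let $m(x)=\int\kappa(x,x')\,dF(x')$ and $t(x)=am(x)+\tau$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of the integral operator on $L^2(F)$ with kernel $\tilde\kappa(x,x')=\kappa(x,x')/\sqrt{t(x)t(x')}$, followed by zeros if there are finitely many. For $\rho\in(0,1]$ let $\ell_\rho(z)=\rho^{-1}\log(1+\rho z)$, and let $\ell_0(z)=z$. The following is assumed throughout.

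\begin{assumption}\label{ass}
We have $m>0$ on $\mathcal X$, and the dimension $d$ is fixed with $\lambda_d>\lambda_{d+1}$. Moreover $\rho_n\to\rho\in[0,1]$ and $(\log n)/N\to\beta\in[0,\infty)$. Finally $\Theta>0$, where
\begin{equation}\label{eq:Theta}
\iota(x)=-\int\ell_\rho(-\kappa(x,x'))\,dF(x'),\qquad
\Theta=\begin{cases}2\min_x\iota(x)-\beta&\text{in case (L)},\\ \infty&\text{in cases (R), (A)}.\end{cases}
\end{equation}
\end{assumption}

\begin{remark}
On the scale $e^{-N}$, $\iota(x)$ is the cost of isolating a vertex at $x$, and in case (L) $\Theta$ is the cost of an isolated edge somewhere in the graph. Since $\iota\ge m$, we have $\Theta>0$ whenever $N=\omega(\log n)$. For the Erd\H{o}s--R\'enyi graph, $\Theta>0$ is the condition $N\ge(\frac12+\delta)\log n$ of \cite{HKP}.
\end{remark}

Let $u=(u_1,\dots,u_d)^\top$ consist of continuous orthonormal eigenfunctions for $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$, and define
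\[ y(x)=\Lambda^{1/2}u(x),\qquad \phi(x)=\Lambda^{-1/2}u(x)/\sqrt{t(x)}. \]
By Lemma~\ref{lem:pop}, the span of the $d$ leading eigenvectors of $\bL$ has an orthonormal basis $\bU\in\R^{n\times d}$ with
\begin{equation}\label{eq:U}
\max_j\|\sqrt n\,U_j-u(x_j)\|\to0,\qquad \bS:=\bU^\top\bL\bU\to\Lambda .
\end{equation}
We fix such a basis and put $\tilde\bX=\bU\bS^{1/2}$ and $\phi_j=\sqrt{nN/t_j}\,\bS^{-1/2}U_j$. Then $\max_j\|\phi_j-\phi(x_j)\|\to0$.

\begin{definition}[Aligned spectral embedding]
Let the diagonal matrix $\hS$ contain the $d$ largest eigenvalues of $\hL$, and let $\hU$ contain corresponding orthonormal eigenvectors. The embedding is $\breve\bX=\hU|\hS|^{1/2}$. Let $\bW$ minimize $\|\hU\bW-\bU\|_F$ over orthogonal matrices. Ties are broken by any deterministic rule. We write
\[ Y_i=\sqrt n\,\bW^\top\breve X_i,\qquad y_i=\sqrt n\,\tilde X_i,\qquad \zeta_i=\sqrt N(Y_i-y_i). \]
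\end{definition}

Case (L) gives the Laplacian spectral embedding (LSE). Case (A) gives the adjacency spectral embedding (ASE) up to a scalar factor.

\subsection{The central limit theorem for random dot product graphs}
Define
\begin{gather*}
\psi(x,x')=\frac{\phi(x')}{\sqrt{t(x)}}-\frac{a\,y(x)}{2t(x)},\\
\Sigma(x)=\int\kappa(x,x')\{1-\rho\kappa(x,x')\}\,\psi(x,x')\psi(x,x')^\top dF(x').
\end{gather*}
A random dot product graph has $\mathcal X\subset\R^d$ and $\kappa(x,x')=x^\top x'$. For $X\sim F$ let $\mu=\E X$ and $\tilde\Delta=\E[XX^\top/X^\top\mu]$, and choose coordinates in which $\tilde\Delta=\Lambda$. In case (L) we may then take
\[ y(x)=\frac{x}{\sqrt{x^\top\mu}},\qquad \phi(x)=\frac{\tilde\Delta^{-1}x}{x^\top\mu},\qquad \tilde X_i=\frac{x_i}{(\sum_jx_i^\top x_j)^{1/2}}. \]
Theorem~3.2 of \cite{TP} states that $\zeta_i$ converges in law to $\mathcal N(0,\Sigma(x))$, mixed over $x\sim F$, when $N=\omega(\log^4n)$. Its proof uses that all expected degrees have order $N$, which is our condition $m>0$.

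\section{Limit results for Laplacian spectral embedding}\label{sec:main}
The eigenvector equation for $\bL$ gives $y_i=(Nt_i)^{-1/2}\sum_jp_{ij}\phi_j$. Our first result says that $Y_i$ is almost the same function of the $i$-th row of $\bA$.

\begin{theorem}\label{thm:exp}
For every $\alpha\in(0,\Theta)$ there are a constant $C$ and events $\cG_n$ such that, for large $n$, $\Pr(\cG_n^c)\le e^{-\alpha N}$ and, on $\cG_n$, for all $i$,
\begin{equation}\label{eq:exp}
Y_i=(Nh_i)^{-1/2}\Bigl(\sum_jA_{ij}\phi_j+R_i\Bigr),\qquad\|R_i\|\le Cd_i .
\end{equation}
Furthermore, for every $\theta>0$,
\begin{equation}\label{eq:mgf}
\limsup_{n\to\infty}\ \max_i\ \E\bigl[e^{\theta\|R_i\|}1_{\cG_n}\bigr]<\infty .
\end{equation}
\end{theorem}

In the remaining statements of this section, $i=i(n)$ is any sequence of vertices with $x_i\to x\in\mathcal X$. Put
\[ \psi_{ij}=\sqrt{\frac N{t_i}}\,\phi_j-\frac{aN}{2t_i}\,y_i,\qquad
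\Sigma_i=\frac1N\sum_{j\ne i}p_{ij}(1-p_{ij})\psi_{ij}\psi_{ij}^\top, \]
so that $\Sigma_i\to\Sigma(x)$. Let $\bar\Phi$ be the standard normal tail function.

\begin{theorem}\label{thm:normal}
The vector $\zeta_i$ converges in law to $\mathcal N(0,\Sigma(x))$. If $\Sigma(x)$ is nonsingular, the following also hold.
\begin{enumerate}[(a)]
\item Uniformly over convex Borel sets $E\subset\R^d$,
\[ \Pr(\zeta_i\in E)=\Pr(\mathcal N(0,\Sigma_i)\in E)+O(N^{-1/2}). \]
\item Uniformly over unit vectors $v$ and $0\le z\le N^{1/6}$,
\[ \frac{\Pr\bigl(v^\top\zeta_i>z\sqrt{v^\top\Sigma_iv}\bigr)}{\bar\Phi(z)}=1+O\Bigl(\frac{(1+z)(z^2+\log N)}{\sqrt N}\Bigr). \]
\item If $b_n\to\infty$ and $b_n=o(\sqrt N)$, then $\zeta_i/b_n$ satisfies the large deviation principle with speed $b_n^2$ and rate function $z\mapsto\frac12z^\top\Sigma(x)^{-1}z$.
\end{enumerate}
\end{theorem}

Integrating the first assertion over independent latent positions recovers the theorem of \cite{TP}. To describe deviations of $Y_i$ of order one, let
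\[ \Psi_x(\theta,\vartheta)=\int\ell_\rho\Bigl(\kappa(x,x')\bigl(e^{\theta^\top\phi(x')+\vartheta}-1\bigr)\Bigr)dF(x'),\qquad(\theta,\vartheta)\in\R^d\times\R, \]
and let $\Psi_x^*$ be its Legendre transform. With $G(s,w)=(aw+\tau)^{-1/2}s$, define
\begin{equation}\label{eq:rate}
I_x(y)=\inf\{\Psi_x^*(s,w):\ s\in\R^d,\ w\ge0,\ G(s,w)=y\}.
\end{equation}

\begin{theorem}\label{thm:ldp}
The function $I_x$ has compact level sets and vanishes only at $y(x)$. For every open set $O$ and every closed set $E$ in $\R^d$,
\begin{align}
\liminf_{n\to\infty}\frac1N\log\Pr(Y_i\in O)&\ge-\inf_OI_x,\label{eq:lower}\\
\limsup_{n\to\infty}\frac1N\log\Pr(Y_i\in E)&\le-\min\Bigl\{\inf_EI_x,\ \Theta\Bigr\}.\label{eq:upper}
\end{align}
In particular, in cases (R) and (A), $Y_i$ satisfies the large deviation principle with speed $N$ and rate function $I_x$.
\end{theorem}

The next result shows that $\Theta$ in Eq.~\eqref{eq:upper} cannot be increased.

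\begin{theorem}\label{thm:branch}
In case (L), suppose that $d\ge2$, $\lambda_{d-1}>\lambda_d$, $\rho\max\kappa<1$, and $\kappa$ is positive on the diagonal. Let $I_x^\flat$ be the function in Eq.~\eqref{eq:rate} for the embedding into $\R^{d-1}$. Then, for every open $O\subset\R^d$,
\[ \liminf_{n\to\infty}\frac1N\log\Pr(Y_i\in O)\ge-\Theta-\inf\{I_x^\flat(y'):(y',0)\in O\}. \]
Let $y^\flat(x)$ be $y(x)$ with its last coordinate set to zero. If a Borel set $E$ contains $y^\flat(x)$ in its interior, and $I_x$ has the same infimum over the interior and the closure of $E$, then
\[ \lim_{n\to\infty}\frac1N\log\Pr(Y_i\in E)=-\min\Bigl\{\inf_EI_x,\ \Theta\Bigr\}. \]
\end{theorem}

\begin{remark}
Case (R) with $\tau=0$ has the same $y(x)$, $\Sigma(x)$ and $I_x$ as case (L). Thus a regularizer that diverges arbitrarily slowly leaves the normal limit unchanged and removes the tail found in Theorem~\ref{thm:branch}.
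\end{remark}

\begin{remark}
The Erd\H{o}s--R\'enyi graph shows that the rate in (a) and the range in (b) of Theorem~\ref{thm:normal} are optimal. Take case (L) with $\kappa\equiv1$, $d=1$ and $\rho_n=n^{-1/2}$. When the graph is connected, $Y_i=(nd_i/\sum_jd_j)^{1/2}$. Bernstein's inequality therefore gives
\[ \zeta_i=\sqrt{d_i}-\sqrt N+O(N^{-3/4}) \]
outside an event of probability $O(e^{-c\sqrt N})$. Since $d_i$ has atoms of order $N^{-1/2}$, the error in (a) is at least of that order. Also $\Sigma_i=\frac14+O(1/N)$, so up to the same exceptional event, the event in (b) is $d_i>N+z\sqrt N+z^2/4+o(1)$. At $z=c_0N^{1/6}$, Cram\'er's expansion of the binomial tail shows that the ratio in (b) tends to $e^{-c_0^3/4+c_0^3/6}\ne1$. In this example $I_x(y)=y^2\log y^2-y^2+1$ for $y\ge0$.
\end{remark}

\subsection{Sketch of the proofs}
The matrix $\hat f=\sqrt{nN}\,\bH^{-1/2}\hU\bW$ solves $\bA\hat f=\bH\hat f\bM$, where $\bM=\bW^\top\hS\bW$. Hence
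\[ Y_i=(Nh_i)^{-1/2}\bM^{-1/2}\sum_jA_{ij}\hat f_j . \]
We keep the factor $h_i^{-1/2}$ intact, because a large deviation changes the degree by a constant factor. It remains to replace $\bM$ and $\hat f$ by their population versions.

Vertices of very low degree cannot be excluded, since they occur with probability $e^{-O(N)}$. They do little harm unless two of them are adjacent in case (L), and this event has exponent $\Theta$. Outside it, and outside events of arbitrarily large exponent, deleting the edges at $i$ changes the rows of $\hat f$ at the neighbors of $i$ by $O(1)$ in total. After this deletion, the remainder splits into a centered sum with bounded terms and bounded variance, and an average of the eigenvector error. Testing the eigenvector equation against deterministic vectors shows that this average, like $N(\bM-\bS)$, is bounded by a sub-Gaussian variable. This gives Theorem~\ref{thm:exp}.

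Theorem~\ref{thm:normal} follows by linearizing Eq.~\eqref{eq:exp}. An exponential change of measure avoids a logarithmic loss in part (a). Since $\theta$ in Eq.~\eqref{eq:mgf} is arbitrary, the remainder is also negligible at speed $N$, and Theorem~\ref{thm:ldp} follows from the G\"artner--Ellis theorem. Finally, an isolated edge adds an eigenvalue $1$ to $\hL$ and displaces the $d$-th eigenvector. This gives Theorem~\ref{thm:branch}.

\section{Subsequent Inference}\label{sec:inference}
We now consider a stochastic blockmodel. Here $\mathcal X=\{1,\dots,K\}$, $F=(\pi_1,\dots,\pi_K)$, and $\kappa(k,l)=B_{kl}\in(0,1)$, where $\bB$ is positive semidefinite of rank $d$.

\subsection{Error exponents and Chernoff information}
\begin{definition}
A rule is a family of disjoint closed sets $E_1,\dots,E_K\subset\R^d$ that does not depend on $n$. Its error rate is $\mathrm{err}_n=n^{-1}\sum_i\Pr(Y_i\notin E_{x_i})$. The error exponent of the embedding is
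\[ \cE=\sup_{E_1,\dots,E_K}\ \liminf_{n\to\infty}\ -\frac1N\log\mathrm{err}_n . \]
\end{definition}

Like the criterion of \cite{TP}, $\cE$ measures the embedding and not an algorithm, since a rule may use the parameters and the alignment. We require closed sets because $Y_i$ is discrete, so an arbitrary Borel rule could read further information about $\bA$ from its exact value.

For $q\in[0,1/\rho]^K$ (with $q\in[0,\infty)^K$ if $\rho=0$) let
\[ J_k(q)=\sum_r\pi_r\Bigl\{q_r\log\frac{q_r}{B_{kr}}+\frac{1-\rho q_r}{\rho}\log\frac{1-\rho q_r}{1-\rho B_{kr}}\Bigr\}, \]
where the second term is read as $B_{kr}-q_r$ if $\rho=0$. Define
\[ \cC=\min_{k\ne l}\min_y\max\{I_k(y),I_l(y)\},\qquad \cC^*=\min_{k\ne l}\min_q\max\{J_k(q),J_l(q)\}. \]
By the minimax theorem,
\[ \cC^*=\min_{k\ne l}\max_{s\in[0,1]}\ -\frac1\rho\sum_r\pi_r\log\bigl\{\rho B_{kr}^sB_{lr}^{1-s}+(1-\rho B_{kr})^s(1-\rho B_{lr})^{1-s}\bigr\}. \]
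This is the normalized Chernoff information for classifying a vertex when all other labels are known. At $\rho=0$ the expression being maximized is $\sum_r\pi_r\{sB_{kr}+(1-s)B_{lr}-B_{kr}^sB_{lr}^{1-s}\}$, which gives the Chernoff--Hellinger divergence of \cite{AS}. Spectral procedures that reach this benchmark are studied in \cite{AFWZ,DGMS,Zhou}.

\begin{theorem}\label{thm:sbm}
In each of the cases (L), (R) and (A),
\[ \min\{\cC,\Theta\}\le\cE\le\cC\le\cC^*. \]
If $\bB$ is positive definite then $\cC=\cC^*$, and hence
\[ \min\{\cC^*,\Theta_{\mathrm L}\}\le\cE_{\mathrm L}\le\cE_{\mathrm R}=\cE_{\mathrm A}=\cC^*, \]
where the subscript indicates the case.
\end{theorem}

\subsection{Comparison of ASE and LSE via error exponents}
\emph{Equal exponents.} The three-block example in Section~4.3 of \cite{TP} has $\rho_n=1$, $\pi=(0.8,0.1,0.1)$, diagonal entries $p$ and off-diagonal entries $q<p$. The Gaussian criterion favors ASE for some $(p,q)$ and LSE for others. Considering blocks $2$ and $3$, we find
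\[ \cC^*\le-0.2\log\bigl\{\sqrt{pq}+\sqrt{(1-p)(1-q)}\bigr\}\le-0.1\log\{(1-p)(1-q)\}\le\min\iota<\Theta_{\mathrm L}. \]
Thus $\cE_{\mathrm L}=\cE_{\mathrm A}$ for all such $p$ and $q$.

\emph{ASE strictly better.} Let $\rho=\beta=0$, let $\pi$ be uniform, and let
\[ \bB=\begin{bmatrix}3/4&1/4&\delta\\1/4&3/4&\delta\\ \delta&\delta&6\delta\end{bmatrix} \]
with $\delta>0$ small. In case (L) the eigenvalues are $1>\frac1{1+\delta}-\frac14>\frac1{2(1+\delta)}$, and $\Theta_{\mathrm L}=16\delta/3$. The first two eigenfunctions agree on blocks $1$ and $2$, so $y^\flat(1)=y^\flat(2)$. This point lies outside $E_1$ or outside $E_2$, and Theorem~\ref{thm:branch} gives $\cE_{\mathrm L}\le\Theta_{\mathrm L}$. The divergence between blocks $1$ and $2$ is $(2-\sqrt3)/6$. For the other pairs it is at least $1/6-o(1)$ as $\delta\to0$. Hence, for small $\delta$,
\[ \cE_{\mathrm L}=16\delta/3,\qquad\cE_{\mathrm R}=\cE_{\mathrm A}=(2-\sqrt3)/6 . \]
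The ratio $\cE_{\mathrm A}/\cE_{\mathrm L}$ is therefore unbounded.

\emph{LSE strictly better.} By Theorem~\ref{thm:sbm} this requires a singular $\bB$. Let $\rho=\beta=0$, $K=2$ and $\bB=\nu\nu^\top$ with $\nu_1<\nu_2\le3\nu_1$. For fixed $\pi^\top q$, the log-sum inequality shows that $J_1$ and $J_2$ are both minimized at a multiple of $\nu$. In case (L), $\phi$ is constant, so Eq.~\eqref{eq:contract} gives $\cC=\cC^*$. Also $\cC^*\le(\nu_2-\nu_1)\pi^\top\nu\le2\nu_1\pi^\top\nu=\Theta_{\mathrm L}$, so $\cE_{\mathrm L}=\cC^*$.

The value $\cC^*$ is attained at $q^*=c\nu$ with $\nu_1<c<\nu_2$, where $\nabla J_k(q^*)=\log(c/\nu_k)\,\pi$. In case (A), Eq.~\eqref{eq:contract} minimizes $J_k$ along lines with normal vector $(\pi_1\nu_1,\pi_2\nu_2)$, which is not parallel to $\pi$. On the line through $q^*$ both minima are thus smaller than $\cC^*$. It follows that $\cE_{\mathrm A}<\cE_{\mathrm L}$.

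\section{Summary and Conclusions}\label{sec:conclusion}
We have determined how accurate the normal approximation to a row of the Laplacian embedding is, how far into the tail it extends, and what replaces it. For positive definite blockmodels, normalization affects the best error exponent only through adjacent vertices of very low degree, and a diverging regularizer removes this effect.

Two questions remain. In case (L) we have only lower bounds for probabilities smaller than $e^{-\Theta N}$. At that scale several small subgraphs may compete for the leading eigenvalues, and we do not know whether a full large deviation principle holds. We have also kept the kernel and the dimension fixed, whereas \cite{Fan,TC} allow weaker signals or growing dimension. Tail estimates in those regimes would require tracking how our constants depend on the eigengap.

\appendix
\section{Preliminaries}
All statements below are for large $n$. Constants $c,C>0$ may change from line to line and do not depend on $n$ or $i$. Put $\gamma=(\lambda_d-\lambda_{d+1})/2\in(0,\frac12]$ and $m_*=\min m>0$.

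We use the following form of the Davis--Kahan inequality. Let $\mathbf K$ and $\bS_0$ be symmetric of sizes $n$ and $d$, with $\lambda_{\min}(\bS_0)\ge\lambda_{d+1}(\mathbf K)+\gamma$. Let $\Pi$ project onto $d$ leading eigenvectors of $\mathbf K$. Diagonalizing both matrices shows that
\begin{equation}\label{eq:DK}
\|(\bI-\Pi)\bV\|_F\le\gamma^{-1}\|\mathbf K\bV-\bV\bS_0\|_F\qquad\text{for all }\bV\in\R^{n\times d}.
\end{equation}

\begin{lemma}\label{lem:pop}
We have $\max_j|t_j/N-t(x_j)|\to0$ and $\max\{\lambda_k(\bL),0\}\to\lambda_k$ for each $k$. A basis satisfying Eq.~\eqref{eq:U} exists.
\end{lemma}
\begin{proof}
The first claim follows from weak convergence and the uniform continuity of $\kappa$. It gives $nL_{jk}=\tilde\kappa(x_j,x_k)+o(1)$ uniformly. Hence, for each $r\ge2$, $\mathrm{tr}\,\bL^r$ converges to the trace of the $r$-th power of the integral operator. As $\|\bL\|\le1$, the measures $\sum_k\lambda_k(\bL)^2\delta_{\lambda_k(\bL)}$ converge weakly to their analogue for the operator. This proves the second claim.

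Let $\bar\bU$ have rows $u(x_j)/\sqrt n$. Then $\bar\bU^\top\bar\bU\to\bI$, and the rows of $\bL\bar\bU-\bar\bU\Lambda$ are uniformly $o(n^{-1/2})$. By Eq.~\eqref{eq:DK}, $\bar\bU$ is within $o(1)$ of its projection onto the leading eigenspace of $\bL$. Let $\bU$ be the orthonormal polar factor of this projection. Then $\|\bU-\bar\bU\|\to0$ and $\bS\to\Lambda$. Since the rows of $\bL$ have norm $O(n^{-1/2})$, the identity $\bU=\bL\bU\bS^{-1}$ gives the row-wise convergence.
\end{proof}

Put $f=\sqrt{nN}\,\bT^{-1/2}\bU$. Its rows are bounded, $\phi_j=\bS^{-1/2}f_j$, and $\bP f=\bT f\bS$.

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}
\subsection{The good event}
Fix $\alpha\in(0,\infty)$ and $\epsilon\in(0,m_*/4]$. Constants may depend on both. Call $j$ \emph{light} if $h_j<\epsilon N$, and let $\cV$ be the set of light vertices. It is empty in case (A). In case (L), let $\cB_\epsilon$ be the event that two light vertices are adjacent. In the other cases let $\cB_\epsilon=\emptyset$.

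Given a vertex $i$, let $\bA'$ be $\bA$ with row and column $i$ set to zero. A prime marks any quantity computed from $\bA'$, with $\bP$ and $\bU$ unchanged. Let $\cG=\cG(\epsilon,\alpha)$ be the event that $\cB_\epsilon$ does not occur and that
\begin{enumerate}
\item[(G1)] $\|\bA-\bP\|\le K_1\sqrt N$;
\item[(G2)] every vertex has at most $K_2$ light neighbors;
\item[(G3)] every vertex $i$ has at most $\gamma^2\epsilon N/8$ neighbors $j$ with $\|\hat U_j'\|>K_3/\sqrt n$.
\end{enumerate}

\begin{lemma}\label{lem:good}
The constants $K_1,K_2,K_3$ can be chosen so that $\Pr(\cG^c\setminus\cB_\epsilon)\le e^{-\alpha N}$. Moreover,
\[ \lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ N^{-1}\log\Pr(\cB_\epsilon)\le-\Theta . \]
\end{lemma}
\begin{proof}
Note that $n\le e^{(\beta+1)N}$. By \cite[Corollary~3.12 and Remark~3.13]{BvH}, a symmetric matrix with independent centered entries bounded by $1$, whose variances sum to at most $N$ in each row, has norm above $C\sqrt N+s$ with probability at most $ne^{-s^2/C}$. Since $\|\bP-\E\bA\|\le1$, this handles (G1).

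For (G2), fix $i$ and $K_2$ other vertices. The latter are all adjacent to $i$ with probability at most $\rho_n^{K_2}$. Their numbers of edges to the remaining $n-K_2-1$ vertices are independent of this event and of each other, with means at least $m_*N/2$. By Chernoff's bound, each is below $\epsilon N$ with probability at most $e^{-m_*N/16}$. So (G2) fails with probability at most $n(Ne^{-m_*N/16})^{K_2}$.

For (G3), the set $\{j:\|\hat U_j'\|>K_3/\sqrt n\}$ has at most $dn/K_3^2$ elements and is independent of row $i$ of $\bA$. With $w=\gamma^2\epsilon/8$, Chernoff's bound shows that (G3) fails with probability at most $n\{ed/(wK_3^2)\}^{wN}$. Taking the three constants large proves the first claim.

The second claim concerns only case (L). For $s>0$ define $\iota_s$ like $\iota$, with $\kappa$ replaced by $(1-e^{-s})\kappa$. The probability that $j$ and $k$ are adjacent and light is at most
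\[ \rho_ne^{2s\epsilon N}\prod_{l\ne j,k}\E e^{-sA_{jl}}\,\E e^{-sA_{kl}}\le\rho_n\exp\{-2N(\min\iota_s-s\epsilon+o(1))\}. \]
Sum over pairs, using $n^2\rho_n=e^{(\beta+o(1))N}$. Then let $\epsilon\downarrow0$ and $s\uparrow\infty$. The continuous functions $\iota_s$ increase to $\iota$ on a compact space, so $\min\iota_s\uparrow\min\iota$.
\end{proof}

We prove Eq.~\eqref{eq:exp} and Eq.~\eqref{eq:mgf} on $\cG(\epsilon,\alpha)$ for \emph{every} choice of $\epsilon$ and $\alpha$. Theorem~\ref{thm:exp} then follows from Lemma~\ref{lem:good}.

\subsection{Spectral norm bounds}
Applying (G1) to coordinate vectors and to the vector of ones gives
\begin{equation}\label{eq:deg}
\max_jd_j\le CN,\qquad\sum_j(h_j-t_j)^2\le CnN,\qquad|\cV|\le Cn/N .
\end{equation}
The third bound follows from the second, since $t_j-h_j\ge m_*N/4$ for light $j$. In all three cases $d_j\le Ch_j$.

As $\|\bA-\bA'\|=\sqrt{d_i}$, the bounds (G1), (G2) and \eqref{eq:deg} also hold for $\bA'$, with larger constants and with $\cV\cup\{i\}$ in place of $\cV$. Outside this set $h_j'\ge\epsilon N/2$. In cases (L) and (A) this set spans no edge of $\bA'$.

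\begin{lemma}\label{lem:l2}
On $\cG$ we have $\|\hL-\bL\|=o(1)$ and, with $\bM=\bW^\top\hS\bW$,
\[ \|\hU\bW-\bU\|_F+\|\bM-\bS\|\le CN^{-1/2},\qquad\|\bU^\top\hU\bW-\bI\|\le C/N . \]
The same bounds hold for $\bA'$.
\end{lemma}
\begin{proof}
We use only the properties just listed, so it suffices to treat $\bA$. On $\cV^c\times\cV^c$, the matrix $\bH^{-1/2}(\bA-\bP)\bH^{-1/2}$ has norm $O(N^{-1/2})$. On the same block, the entries of $\bH^{-1/2}\bP\bH^{-1/2}-\bL$ are bounded by $C(|h_j-t_j|+|h_k-t_k|)/(nN)$, so its Frobenius norm is $O(N^{-1/2})$. The other blocks of $\bL$ have squared Frobenius norm at most $C|\cV|/n\le C/N$. For $v$ supported on $\cV^c$, Cauchy--Schwarz and (G2) give
\[ \sum_{j\in\cV}(\hL v)_j^2\le\sum_{j\in\cV,\,d_j>0}\frac{d_j}{h_j}\sum_{k\notin\cV}\frac{A_{jk}v_k^2}{h_k}\le\frac CN\|v\|^2 . \]
The block $\cV\times\cV$ of $\hL$ vanishes in cases (L) and (A), and has norm at most $K_2/\tau_n=o(1)$ in case (R). Also $\sum_{j\in\cV}\|U_j\|^2\le C/N$. Therefore
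\[ \|\hL-\bL\|=o(1),\qquad\|(\hL-\bL)\bU\|_F\le CN^{-1/2}. \]

By Weyl's inequality and Eq.~\eqref{eq:DK}, $\|(\bI-\hU\hU^\top)\bU\|_F\le CN^{-1/2}$. So the singular values of $\bU^\top\hU$ are $1-O(1/N)$. By the choice of $\bW$, they are the eigenvalues of the symmetric matrix $\bU^\top\hU\bW$. This gives the last bound, and also the first, because $\|\hU\bW-\bU\|_F^2=2\,\mathrm{tr}(\bI-\bU^\top\hU\bW)$. The bound on $\bM$ follows from
\[ \bU^\top\hU\bW\bM=\bS\bU^\top\hU\bW+\bU^\top(\hL-\bL)\hU\bW.\qedhere \]
\end{proof}

In particular $\gamma\bI\preceq\bM\preceq C\bI$, and $\hat U_j=0$ for isolated $j$. Thus $\hat f=\sqrt{nN}\,\bH^{-1/2}\hU\bW$ satisfies
\begin{equation}\label{eq:gen}
\hU\bW=(nN)^{-1/2}\bH^{1/2}\hat f,\qquad\bA\hat f=\bH\hat f\bM .
\end{equation}
The same identities hold for $\bA'$.

\subsection{Leaving one vertex out}
\begin{lemma}\label{lem:loo}
On $\cG$, for every $i$, all rows of $\hat f$ and $\hat f'$ have norm at most $C$, and
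\[ \sum_jA_{ij}\|\hat f_j-\hat f_j'\|\le C,\qquad\|\hat f-f\|_F^2+\|\hat f'-f\|_F^2\le Cn/N . \]
\end{lemma}
\begin{proof}
Let $\chi=\max_j\|\hat f_j\|$. Let $\bV$ have rows $V_j=\sqrt{h_j'/(nN)}\,\hat f_j$ for $j\ne i$, and $V_i=0$. It is obtained from $\hU\bW$ by multiplying rows by factors in $[0,1]$, so $\|\bV\|\le1$. By Eq.~\eqref{eq:gen}, row $j$ of $\hL'\bV-\bV\bM$ equals
\[ (nNh_j')^{-1/2}A_{ij}(a\bM\hat f_j-\hat f_i). \]
A nonzero $h_j'$ is at least $1$, so
\[ \sum_{j:\,h_j'>0}A_{ij}/h_j'\le K_2+2d_i/(\epsilon N)\le C . \]
By Lemmas~\ref{lem:pop} and \ref{lem:l2}, Eq.~\eqref{eq:DK} applies to $\hL'$ and $\bM$. With $\bQ=(\hU'\bW')^\top\bV$, which has norm at most $1$, it gives
\begin{equation}\label{eq:loo}
\|\bV-\hU'\bW'\bQ\|_F\le\frac{C\chi}{\sqrt{nN}},\qquad\text{and so}\qquad\sum_{j\ne i}h_j'\|\hat f_j-\bQ^\top\hat f_j'\|^2\le C\chi^2 .
\end{equation}
By Cauchy--Schwarz,
\begin{equation}\label{eq:loo2}
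\sum_{j\notin\cV}A_{ij}\|\hat f_j-\bQ^\top\hat f_j'\|\le C\chi .
\end{equation}

We next bound $\chi$. Eq.~\eqref{eq:gen} implies $\gamma h_i\|\hat f_i\|\le\sum_jA_{ij}\|\hat f_j\|$. For light neighbors, and for those counted in (G3), use $\|\hat f_j\|\le\chi$. Every other neighbor has $\|\hat f_j'\|\le K_3\sqrt{2/\epsilon}$, and for these we use Eq.~\eqref{eq:loo2}. For $i\notin\cV$ this yields
\[ \gamma\epsilon N\|\hat f_i\|\le(K_2+\gamma^2\epsilon N/8)\chi+CN+C\chi, \]
so that $\|\hat f_i\|\le\gamma\chi/4+C$. Now let $i$ be light and not isolated. Then $d_i\le h_i$. Its number of light neighbors is zero in case (L), and at most $K_2h_i/\tau_n$ in case (R). Using the bound just proved for its other neighbors, we get $\gamma\|\hat f_i\|\le\gamma\chi/4+C+o(1)\chi$. Altogether $\chi\le\chi/2+C$, so $\chi\le C$.

The norms of the rows of $\hU\bW-\bV$ sum to at most
\[ \frac{C}{\sqrt{nN}}\Bigl(\sqrt{h_i}+\sum_{j\ne i}\bigl(\sqrt{h_j}-\sqrt{h_j'}\bigr)\Bigr)\le\frac{C}{\sqrt{nN}}\Bigl(\sqrt N+K_2+\frac{d_i}{\sqrt N}\Bigr)\le\frac C{\sqrt n}. \]
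The rows of $\bU$ are $O(n^{-1/2})$ and $N\le n$, so Lemma~\ref{lem:l2} gives $\bU^\top\bV=\bI+O(1/N)$. On the other hand, Eq.~\eqref{eq:loo} and Lemma~\ref{lem:l2} for $\bA'$ give $\bU^\top\bV=\bQ+O(1/N)$. Hence $\bQ=\bI+O(1/N)$.

Eq.~\eqref{eq:loo} now bounds $\hat f_j'$ when $j\ne i$ and $h_j'\ge1$. The other rows of $\hat f'$ vanish. The first displayed claim follows from Eq.~\eqref{eq:loo2}, (G2) and $d_i\|\bQ-\bI\|\le C$. For $j\notin\cV$,
\[ \hat f_j-f_j=\sqrt{nN/h_j}\,(\hU\bW-\bU)_j+\bigl(\sqrt{t_j/h_j}-1\bigr)f_j . \]
By Lemma~\ref{lem:l2} and Eq.~\eqref{eq:deg}, these rows contribute $O(n/N)$ to $\|\hat f-f\|_F^2$. The light rows contribute $O(|\cV|)=O(n/N)$. The argument for $\hat f'$ is the same.
\end{proof}

\subsection{Averages of the eigenvector error}
Fix $i$. Call a quantity \emph{tame} if, on $\cG$, its norm is at most $C(1+\xi)$, where $\xi$ is a sum of a bounded number of terms
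\[ \Bigl|\sum_{j<k,\ j,k\ne i}c_{jk}(A_{jk}-p_{jk})\Bigr|\qquad\text{with deterministic }|c_{jk}|\le C/n . \]
Such a $\xi$ is a function of $\bA'$. By Hoeffding's inequality, $\E e^{\theta\xi}\le C_\theta$ for every $\theta$. If $|c_{jk}|\le C/n$, then the full sums $\sum_{j,k}c_{jk}(A_{jk}-p_{jk})$ and $\sum_{j,k}c_{jk}(A'_{jk}-p_{jk})$ are tame, because the diagonal and row and column $i$ contribute $O(1)$.

\begin{lemma}\label{lem:tame}
The quantities $N(\bM-\bS)$ and $\sum_jp_{ij}(\hat f_j'-f_j)$ are tame.
\end{lemma}
\begin{proof}
The following argument applies equally to $\bA$ and $\bA'$, and we omit primes. Put $\delta=\hat f-f$ and $\langle g,\tilde g\rangle=(nN)^{-1}g^\top\bT\tilde g$, so that $\langle f,f\rangle=\bI$. Let $g\in\R^n$ be deterministic with bounded entries. By (G1), Eq.~\eqref{eq:deg} and Lemma~\ref{lem:loo},
\[ g^\top(\bA-\bP)\delta,\ \ g^\top(\bH-\bT)\delta=O(n),\qquad g^\top(\bH-\bT)f,\ \ g^\top\bT\delta=O(n\sqrt N). \]
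Subtract $g^\top\bP f=g^\top\bT f\bS$ from $g^\top\bA\hat f=g^\top\bH\hat f\bM$, use $\|\bM-\bS\|\le CN^{-1/2}$, and divide by $n$. This gives
\begin{multline}\label{eq:test}
N\bigl\{\langle\bT^{-1}\bP g,\delta\rangle-\langle g,\delta\rangle\bS-\langle g,f\rangle(\bM-\bS)\bigr\}\\
=n^{-1}\bigl\{g^\top(\bH-\bT)f\bS-g^\top(\bA-\bP)f\bigr\}+O(1).
\end{multline}
The right side is tame, since $h_j-t_j=a\sum_k(A_{jk}-p_{jk})$.

By Lemma~\ref{lem:l2},
\[ (nN)^{-1}\sum_j\sqrt{t_jh_j}\,f_j\hat f_j^\top=\bU^\top\hU\bW=\bI+O(1/N). \]
Substituting $\sqrt{t_jh_j}=t_j+\frac12(h_j-t_j)+O((h_j-t_j)^2/N)$ shows that
\[ N\langle f,\delta\rangle=-(2n)^{-1}f^\top(\bH-\bT)f+O(1), \]
which is tame. Now take for $g$ the columns of $f$ in Eq.~\eqref{eq:test}. Since $\bT^{-1}\bP f=f\bS$, we find that $N(\bM-\bS)$ is tame.

Next let $g_0$ be deterministic and bounded with $\langle f,g_0\rangle=0$, and let $\bS v=\lambda v$ with $\|v\|=1$. The matrix $\bT^{-1}\bP$ is self-adjoint for $\langle\cdot,\cdot\rangle$ and similar to $\bL$. On the orthogonal complement of the columns of $f$, its eigenvalues are at most $\lambda-\gamma$. So there is a $g$ in this complement with $(\bT^{-1}\bP-\lambda)g=g_0$ and $\langle g,g\rangle\le C$. The entries of $\bT^{-1}\bP$ are $O(1/n)$, and hence $g=\lambda^{-1}(\bT^{-1}\bP g-g_0)$ has bounded entries. Multiplying Eq.~\eqref{eq:test} on the right by $v$ shows that $N\langle g_0,\delta\rangle v$ is tame.

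Let $v$ run through an eigenbasis of $\bS$, and recall that $N\langle f,\delta\rangle$ is tame. It follows that $N\langle g_0,\delta\rangle$ is tame for every bounded deterministic $g_0$. The choice $(g_0)_j=np_{ij}/t_j$ completes the proof.
\end{proof}

\subsection{The remainder}
By Eq.~\eqref{eq:gen}, on $\cG$,
\[ Y_i=\sqrt{h_i/N}\,\bM^{1/2}\hat f_i=(Nh_i)^{-1/2}\bM^{-1/2}\sum_jA_{ij}\hat f_j . \]
Thus Eq.~\eqref{eq:exp} holds with $R_i=\sum_jA_{ij}(\bM^{-1/2}\hat f_j-\bS^{-1/2}f_j)$, and $\|R_i\|\le Cd_i$.

Let $\delta'=\hat f'-f$ if $\hat f'$ satisfies the row bound and the Frobenius bound of Lemma~\ref{lem:loo}, and let $\delta'=0$ otherwise. Then $\delta'$ is a function of $\bA'$, and we always have
\begin{equation}\label{eq:coef}
\max_j\|\delta_j'\|\le C,\qquad\sum_jp_{ij}\|\delta_j'\|^2\le C .
\end{equation}
Put $\eta=\sum_{j\ne i}(A_{ij}-p_{ij})\delta_j'$. A Bernoulli$(p)$ variable $A$ satisfies $\log\E e^{s(A-p)}\le ps^2e^{|s|}$. Hence $\E[e^{\theta\|\eta\|}\mid\bA']\le C_\theta$ for every $\theta$. On $\cG$,
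\[ R_i=(\bM^{-1/2}-\bS^{-1/2})\sum_jA_{ij}\hat f_j+\bS^{-1/2}\Bigl\{\sum_jA_{ij}(\hat f_j-\hat f_j')+\sum_{j\ne i}p_{ij}\delta_j'+\eta\Bigr\}. \]
The first term has norm at most $CN\|\bM-\bS\|$. Lemmas~\ref{lem:loo} and \ref{lem:tame} therefore give
\begin{equation}\label{eq:R}
\|R_i\|\le C(1+\xi+\|\eta\|)\qquad\text{on }\cG .
\end{equation}
Eq.~\eqref{eq:mgf} follows by Cauchy--Schwarz. \qed

\section{Proof of Theorem~\ref{thm:normal}}
Choose $\cG$ with $\Pr(\cG^c)\le e^{-cN}$. Let
\[ Z=\frac1{\sqrt N}\sum_{j\ne i}(A_{ij}-p_{ij})\psi_{ij},\qquad\Xi=\frac1{\sqrt N}\sum_{j\ne i}(A_{ij}-p_{ij})(\phi_j,1). \]
The covariance of $Z$ is $\Sigma_i$. Bernstein's inequality gives $\Pr(\|\Xi\|^2>Cs)\le Ce^{-s}$ for $0\le s\le N$.

For a small constant $c_1$, the event $\cG_1=\cG\cap\{\|\Xi\|\le c_1\sqrt N\}$ implies $h_i\ge t_i/2$, and $\Pr(\cG_1^c)\le Ce^{-cN}$. Expand Eq.~\eqref{eq:exp} to first order around $y_i=(Nt_i)^{-1/2}\sum_jp_{ij}\phi_j$ and use Eq.~\eqref{eq:R}. We obtain
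\begin{equation}\label{eq:lin}
\|\zeta_i-Z\|\le CN^{-1/2}(1+\xi+\|\eta\|+\|\Xi\|^2)\qquad\text{on }\cG_1 .
\end{equation}
Consequently,
\begin{equation}\label{eq:lintail}
\Pr\bigl(\|\zeta_i-Z\|>Cs/\sqrt N\bigr)\le Ce^{-s}\qquad\text{for }1\le s\le cN .
\end{equation}
The summands of $Z$ are $O(N^{-1/2})$, so the normal limit follows from Lindeberg's theorem. From now on $\Sigma(x)$ is nonsingular.

\emph{Part (a).} Consider a sum of independent centered vectors $z_j\in\R^d$ with total covariance $\Sigma$. By \cite{Bentkus}, its law differs from $\mathcal N(0,\Sigma)$ on convex sets by at most $C\sum_j\E\|\Sigma^{-1/2}z_j\|^3$. For $Z$ this is $O(N^{-1/2})$. With $D=\mathrm{dist}(Z,\partial E)$, it therefore suffices to show that $\Pr(D\le\|\zeta_i-Z\|)\le CN^{-1/2}$.

Condition on $\bA'$. Let $\omega$ be one of the coordinates of $\pm(\eta,\Xi)$, and let $\omega^*\ge0$ be the largest of them. By Eq.~\eqref{eq:coef}, $\omega=\sum_{j\ne i}c_j(A_{ij}-p_{ij})$ with $|c_j|\le C$ and $\sum_jp_{ij}c_j^2\le C$. Hence $\E[e^\omega\mid\bA']\le C$.

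Let $\tilde\Pr$ be the conditional law reweighted by $e^\omega$ and normalized. Under $\tilde\Pr$ the $A_{ij}$ are still independent Bernoulli variables, and their variances change by bounded factors. So the covariance of $Z$ lies between $c\bI$ and $C\bI$, and the bound of \cite{Bentkus} is again $O(N^{-1/2})$. The set of points within distance $r$ of $\partial E$ is a difference of two convex sets. By \cite{Ball}, it has measure at most $Cr$ under any normal law with such a covariance. Thus $\tilde\Pr(D\le r)\le C(r+N^{-1/2})$. Using $1\{\omega\ge k\}\le e^{\omega-k}$ and summing over the choices of $\omega$, we get
\[ \Pr(D\le r,\ \omega^*\ge k\mid\bA')\le Ce^{-k}(r+N^{-1/2}). \]
Split according to $k=\lfloor\omega^*\rfloor$ and apply Eq.~\eqref{eq:lin}. Since $\xi$ is a function of $\bA'$,
\[ \Pr(\cG_1,\ D\le\|\zeta_i-Z\|)\le CN^{-1/2}\sum_{k\ge0}e^{-k}\bigl\{\E\xi+(k+1)^2\bigr\}\le CN^{-1/2}. \]

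\emph{Part (b).} Let $Z_v=v^\top Z/\sqrt{v^\top\Sigma_iv}$. It has variance one and independent centered summands of size $O(N^{-1/2})$. For such sums, Cram\'er's theorem in the form of \cite{Feller} gives
\[ \Pr(Z_v>z)=\bar\Phi(z)\bigl\{1+O\bigl((1+|z|)^3/\sqrt N\bigr)\bigr\},\qquad-1\le z\le2N^{1/6}. \]
(For $z\le0$ this is the Berry--Esseen theorem.) Apply Eq.~\eqref{eq:lintail} with $s=z^2+\log N$, and put $r=Cs/\sqrt N$. The probability in (b) lies between $\Pr(Z_v>z+r)-Ce^{-s}$ and $\Pr(Z_v>z-r)+Ce^{-s}$. For $0\le z\le N^{1/6}$ we have $(1+z)r=O(1)$, so $\bar\Phi(z\pm r)/\bar\Phi(z)=1+O((1+z)r)$. Also $e^{-s}/\bar\Phi(z)\le C/N$. This proves (b).

\emph{Part (c).} Expanding the Bernoulli cumulants gives, for each $\theta\in\R^d$,
\[ b_n^{-2}\log\E e^{b_n\theta^\top Z}=\tfrac12\theta^\top\Sigma_i\theta+O(b_n/\sqrt N). \]
The G\"artner--Ellis theorem \cite[Theorem~2.3.6]{DZ} proves the claim for $Z/b_n$. Now take $s=\alpha b_n^2$ in Eq.~\eqref{eq:lintail}, with $\alpha$ arbitrarily large. Since $s/\sqrt N=o(b_n)$, the sequences $\zeta_i/b_n$ and $Z/b_n$ are exponentially equivalent. They therefore satisfy the same principle \cite[Theorem~4.2.13]{DZ}. \qed

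\section{Proof of Theorem~\ref{thm:ldp} and Theorem~\ref{thm:branch}}
\subsection{Proof of Theorem~\ref{thm:ldp}}
Let $\Omega_i=N^{-1}\sum_jA_{ij}(\phi_j,1)$. By independence,
\[ \frac1N\log\E e^{N(\theta,\vartheta)^\top\Omega_i}=\frac1n\sum_{j\ne i}\ell_{\rho_n}\Bigl(\kappa(x_i,x_j)\bigl(e^{\theta^\top\phi_j+\vartheta}-1\bigr)\Bigr)\longrightarrow\Psi_x(\theta,\vartheta). \]
The limit is finite and differentiable everywhere. By the G\"artner--Ellis theorem, $\Omega_i$ satisfies the large deviation principle with good rate function $\Psi_x^*$. The only zero of $\Psi_x^*$ is $\nabla\Psi_x(0)=(\sqrt{t(x)}\,y(x),m(x))$.

The vector $\Omega_i$ lies in a closed cone $\{(s,w):\|s\|\le Cw\}$, so $\Psi_x^*$ is infinite outside this cone. On the cone $G$ is continuous, even when $\tau=0$. By the contraction principle, $G(\Omega_i)$ satisfies the large deviation principle with good rate function $I_x$, whose only zero is $y(x)$.

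On the cone, replacing $\tau$ by $\tau_n/N$ changes $G$ by at most $C|\tau-\tau_n/N|^{1/2}$. On $\cG$ we have $\|R_i\|\le Ch_i$, and so $\|(Nh_i)^{-1/2}R_i\|^2\le C\|R_i\|/N$. Apply Markov's inequality to Eq.~\eqref{eq:mgf} with $\theta$ arbitrarily large. For all $\epsilon$, $\alpha$ and $r>0$ we obtain
\begin{equation}\label{eq:super}
N^{-1}\log\Pr\bigl(\cG(\epsilon,\alpha),\ \|Y_i-G(\Omega_i)\|>r\bigr)\longrightarrow-\infty .
\end{equation}

Let $E^r$ be the closed $r$-neighborhood of $E$. Up to the probability in Eq.~\eqref{eq:super}, $\Pr(Y_i\in E)$ is at most $\Pr(G(\Omega_i)\in E^r)+\Pr(\cG^c)$. Since $I_x$ has compact level sets, $\inf_{E^r}I_x\to\inf_EI_x$ as $r\downarrow0$. Lemma~\ref{lem:good} now gives Eq.~\eqref{eq:upper}.

For Eq.~\eqref{eq:lower} we prove a slightly stronger statement. If $y\in O$ and $I_x(y)<\infty$, then there are $\epsilon$ and $\alpha$, depending only on $x$, $y$, $O$ and the limiting model, with
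\begin{equation}\label{eq:lowerG}
\liminf_{n\to\infty}N^{-1}\log\Pr\bigl(\cG(\epsilon,\alpha),\ Y_i\in O\bigr)\ge-I_x(y).
\end{equation}
Choose $(s,w)$ with $G(s,w)\in O$ and $\Psi_x^*(s,w)\le I_x(y)$. We may assume $w>0$. Indeed, a small step toward $\nabla\Psi_x(0)$ achieves this and, by convexity, does not increase $\Psi_x^*$.

Let $\mathcal A$ be the event that $\Omega_i$ lies in a small neighborhood of $(s,w)$. We choose this neighborhood and $r>0$ so that, on $\mathcal A$, $d_i\ge wN/2$ and the closed $r$-ball around $G(\Omega_i)$ lies in $O$. Then $\Pr(\mathcal A)\ge e^{-N(I_x(y)+o(1))}$.

Let $\cB_\epsilon'$ be the event $\cB_\epsilon$ for the graph $\bA'$. It is independent of $\mathcal A$ and contained in $\cB_{2\epsilon}$. Since $\Theta>0$, we can fix a small $\epsilon\le w/2$ with $\Pr(\cB_\epsilon')\to0$. On $\mathcal A$ the vertex $i$ is not light, and restoring its edges lowers no degree. Hence $\mathcal A\setminus\cB_\epsilon'$ is disjoint from $\cB_\epsilon$. By Lemma~\ref{lem:good},
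\[ \Pr(\mathcal A\cap\cG)\ge(1-o(1))\Pr(\mathcal A)-e^{-\alpha N}. \]
Taking $\alpha>I_x(y)$ and using Eq.~\eqref{eq:super} proves Eq.~\eqref{eq:lowerG}. \qed

\subsection{Proof of Theorem~\ref{thm:branch}}
Fix $(y',0)\in O$ with $I_x^\flat(y')<\infty$. Take $r>0$ so small that $O$ contains the ball of radius $2r$ around this point. Since $\rho\max\kappa<1$, the function $\iota$ is continuous. Choose a neighborhood of a minimizer of $\iota$ on which $\iota\le\min\iota+r$, and such that $\kappa\ge c$ between any two of its points. It contains at least $cn$ of the latent positions.

For a pair $j,k\ne i$ of these vertices, let $\mathcal I_{jk}$ be the event that $jk$ is an isolated edge. Then
\[ \Pr(\mathcal I_{jk})\ge c\rho_n\exp\{-2N(\min\iota+r+o(1))\}. \]
The graph induced on the other $n-2$ vertices is independent of $\mathcal I_{jk}$. It satisfies Assumption~\ref{ass} with $d-1$ in place of $d$, and we mark its embedding by $\flat$. Let $\mathcal F_{jk}$ be the event that its good event holds and $\|Y_i^\flat-y'\|<r$. By Eq.~\eqref{eq:lowerG},
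\[ \Pr(\mathcal F_{jk})\ge\exp\{-N(I_x^\flat(y')+o(1))\}. \]
This estimate and those below are uniform in the pair, because they hold along every sequence of pairs.

The good event excludes isolated edges, so the events $\mathcal I_{jk}\cap\mathcal F_{jk}$ are disjoint. Since $n^2\rho_n=e^{(\beta+o(1))N}$, their union has probability at least
\[ \exp\{-N(\Theta+I_x^\flat(y')+2r+o(1))\}. \]
It remains to check that $Y_i\in O$ on each of these events.

On $\mathcal I_{jk}\cap\mathcal F_{jk}$, $\hL$ is the direct sum of $\hL^\flat$ and a block with eigenvalues $\pm1$. Let $v$ be the unit vector with entries $1/\sqrt2$ at $j$ and $k$. By Lemma~\ref{lem:l2}, $\lambda_d(\hL^\flat)<\lambda_{d-1}(\hL^\flat)\le1$. Hence the $d$ leading eigenvectors of $\hL$ span the column space of $\bV=[\hU^\flat\bW^\flat\mid v]$, where the first block is padded with two zero rows. Lemma~\ref{lem:l2} and Eq.~\eqref{eq:U}, the latter applied to both graphs, give
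\[ \bV^\top\bU=\mathrm{diag}(\bI_{d-1},0)+o(1). \]
We have $\hU\bW=\bV\bW_1$, where $\bW_1$ maximizes $\mathrm{tr}(\bW_1^\top\bV^\top\bU)$ over orthogonal matrices. The maximum is $d-1+o(1)$. So the first $d-1$ diagonal entries of $\bW_1$ tend to $1$, and its first $d-1$ rows tend to those of the identity. Finally, $v_i=0$ and $\bV^\top\hL\bV=\mathrm{diag}(\bM^\flat,1)$. Therefore
\[ Y_i=\sqrt{n/(n-2)}\ \bW_1^\top(Y_i^\flat,0)=(Y_i^\flat,0)+o(1)\in O . \]
Letting $r\downarrow0$ proves the first assertion. The second follows from it and Theorem~\ref{thm:ldp}, since $I_x^\flat$ vanishes at the vector formed by the first $d-1$ coordinates of $y(x)$. \qed

\section{Proof of Theorem~\ref{thm:sbm}}
Theorem~\ref{thm:ldp} holds along every sequence of vertices in a block, and hence uniformly over the block. Each block contains a positive limiting fraction of the vertices.

For $c<\cC$, the compact sets $\{I_k\le c\}$ are disjoint. Take for $E_k$ disjoint closed neighborhoods of them. Eq.~\eqref{eq:upper}, applied to the closure of $E_k^c$, gives $\cE\ge\min\{c,\Theta\}$. Conversely, let $k,l,y$ attain $\cC$. For any rule, $y$ lies in one of the open sets $E_k^c$ and $E_l^c$. Eq.~\eqref{eq:lower} then gives $\cE\le\cC$.

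For a vertex $i$ in block $k$, the independent binomial counts $q_r=(N\pi_r)^{-1}\sum_{j:x_j=r}A_{ij}$ satisfy the large deviation principle with rate function $J_k$. Their linear image $\sum_r\pi_rq_r(\phi(r),1)$ has limiting cumulant function $\Psi_k$. By contraction and the uniqueness of rate functions,
\begin{equation}\label{eq:contract}
I_k(y)=\inf\{J_k(q):\Gamma(q)=y\},\qquad\Gamma(q)=(a\pi^\top q+\tau)^{-1/2}\sum_r\pi_rq_r\phi(r).
\end{equation}
Thus $I_k(\Gamma(q))\le J_k(q)$, which gives $\cC\le\cC^*$.

If $\bB$ is positive definite, then $d=K$ and $\phi(1),\dots,\phi(K)$ are linearly independent. So $\Gamma(q)$ determines $(a\pi^\top q+\tau)^{-1/2}q$, and hence also $(a\pi^\top q+\tau)^{-1/2}\pi^\top q$. The last quantity is strictly increasing in $\pi^\top q$. Therefore $\Gamma(q)$ determines $\pi^\top q$, and then $q$. By Eq.~\eqref{eq:contract}, $I_k\circ\Gamma=J_k$ for every $k$, and $I_k=\infty$ off the range of $\Gamma$. Hence $\cC=\cC^*$. \qed

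\end{document}
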